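# A Matching Lower Bound for the Information-Theoretic Analysis of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon, Lee, Lei and Van Roy bound the Bayesian estimation error on $T$ tokens from an attention-only transformer of width $d$, depth $L$ and context length $K$ by $O((d^2L^2\ln K+d^2L\ln T)/T)$. The quantity $d^2L^2\ln K$ exceeds the parameter count by a factor $L\ln K$, which comes from multiplying Lipschitz constants across layers. We show that this factor cannot be removed for Gaussian priors with known mean. We keep their architecture, independent Gaussian weights and variances, and shift the mean of a vanishing fraction of the weights. For suitable embeddings, and when $L\ll K\ll d$ polynomially and $L\ln K\gg\ln d$, the error is
$$\Theta\left(\min\left\{\frac1d,\ \frac{d^2L^2\ln K+d^2L\ln T}{T}\right\}\right)$$
for every $T\ge 3K$. We deduce lower bounds for sparse mixtures of transformers and for the amount of pretraining that in-context learning requires.

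## 1. Introduction

In-context learning (ICL) is often explained as Bayesian inference: pretraining teaches a model a collection of sources, and the prompt identifies one of them (Xie et al., 2022). On this account, the cost of ICL is largely the cost of learning the sources.

Jeon et al. (2024) bound this cost when each source is a deep transformer with independent Gaussian weights. Their bound needs no mixing assumption, and it charges about $L\ln K$ nats to each weight. They work with centered weights and remark that the essential requirements are a known mean and the stated variance. They give no lower bound for this model, and there are good reasons to suspect that the charge is too high. It comes from a product of Lipschitz constants. The architecture has no feed-forward layers, skip connections or positional encodings, and such networks tend to collapse all tokens to one vector. Finally, the standard constructions that store many bits in a weight choose both the weights and the inputs, whereas here the weights are random and the network generates its own inputs.

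We prove that the bound is nevertheless attained, up to an absolute constant. The prior that attains it differs from the centered one only in the mean of a $K^3\times K^3$ corner of each $d\times d$ matrix. This one prior matches both terms of the bound at every horizon $T\ge3K$ where the bound is nontrivial. It follows that, in a mixture of sparsity $R$, the in-context error stays within a constant factor of that of uniform guessing until pretraining has used order $Rd^3L^2\ln K$ tokens.

Section 3 treats a single transformer and states the main result (Theorem 3.3). Section 4 treats mixtures and ICL. The appendices prove the upper and lower bounds.

## 2. Related Works

**Bayesian error of transformers.** Our setting and the method of our upper bound come from Jeon et al. (2024); see also the monograph of Jeon and Van Roy (2024). Edelman et al. (2022) and Bai et al. (2023) give upper bounds through covering numbers. For a fixed regular model, each identifiable parameter costs $\frac12\ln T$ nats as $T\to\infty$ (Clarke and Barron, 1990). That asymptotic result does not see the term $d^2L^2\ln K$, which dominates until $T$ is about $K^L$.

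**Lower bounds that grow with depth.** Bit extraction shows that ReLU networks with $W$ weights can have VC dimension $\Omega(WL\ln(W/L))$ (Bartlett et al., 1998; 2019). Telgarsky (2016) separates depths by iterating an expanding map. The closest result is that of Yang, Srebro and Li (2026), who prove a VC lower bound of $\Omega(WL\ln(KW/L))$ for transformers. They use the context as a lookup table from which each layer retrieves $\log_2K$ bits, and our construction shares this idea. Their proof uses hard attention, ReLU layers, exactly chosen weights and chosen inputs. We obtain order $WL\ln K$ from one softmax head per layer and no feed-forward layers. Every weight is random, and the data are the network's own noisy samples. Our final counting step applies the hypercube method of Assouad (1983) at many scales.

**Rank collapse.** Dong et al. (2021) show that pure attention with sufficiently small weights loses rank doubly exponentially in depth. The means that we add prevent this collapse.

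## 3. Learning from Sequential Data

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma$ for softmax.

### 3.1 Bayesian Error

A random parameter $\theta$ generates a document $H_T=(X_1,\dots,X_T)$. By the chain rule, the posterior predictive distribution has average log-loss $\mathbb H(H_T)/T$, while a predictor that knows $\theta$ has loss $\mathbb H(H_T|\theta)/T$. The difference is the *estimation error*
$$\mathcal L_T=\frac{\mathbb I(H_T;\theta)}{T}.$$
No algorithm has smaller expected excess loss. We write $\mathcal I(M,T)$ for the mutual information between $\theta$ and $M$ documents of length $T$ that are iid given $\theta$. Thus $\mathcal L_T=\mathcal I(1,T)/T$.

### 3.2 Deep Transformer

We use the architecture of Jeon et al. (2024), with attention dimension $d$ so that the products below are defined. Each token $x\in\{1,\dots,d\}$ has a known unit embedding $\Phi_x\in\mathbb R^d$. The *context* consists of the last $K$ tokens, or all available tokens if there are fewer. The columns of $U_0$ are its embeddings, and
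$$U_s=\mathrm{Clip}\left(V_sU_{s-1}\,\sigma\left(\frac{U_{s-1}^\top A_sU_{s-1}}{\sqrt d}\right)\right),\qquad s=1,\dots,L.$$
Softmax acts on columns, and Clip maps each column $h$ to $h/\max\{1,\|h\|\}$. We call the columns *states*, and $h'^\top A_sh/\sqrt d$ the *score* that $h$ gives to $h'$.

Let $\theta=(A_s,V_s)_{s\le L}$, and let $F_\theta$ be the last column of $U_L$. The next token has law $\sigma(F_\theta)$. The first token has an arbitrary law that does not depend on $\theta$.

**Definition 3.1 (transformer environment).** A transformer environment consists of unit embeddings and known matrices $\bar A_s,\bar V_s$ with $\|\bar A_s\|/\sqrt d\le K^{12}$ and $\|\bar V_s\|\le K^{12}$. All weights are independent. The entries of $A_s-\bar A_s$ are $\mathcal N(0,1)$, and those of $V_s-\bar V_s$ are $\mathcal N(0,1/d)$.

### 3.3 Achievable Estimation Error

For zero means, the bound of Jeon et al. (2024) reads
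$$\mathcal L_T\le\frac{2d^2L^2\ln(4K^2)}{T}+\frac{d^2L\ln(2KT^2/L)}{T}.$$
Because the logits lie in the unit ball, uniform guessing has excess loss at most $4/d$. The rate to compare against is therefore
$$\mathcal R(T)=\min\left\{\frac1d,\ \frac{d^2L^2\ln K+d^2L\ln T}{T}\right\}.$$
We first record that known means do not change the upper bound. The proof is in Appendix A.

**Theorem 3.2 (estimation error upper bound).** *For all $d,L,T\ge1$ and $K\ge2$, every transformer environment satisfies $\mathcal L_T\le C\,\mathcal R(T)$.*

Call $(d,K,L)$ *admissible* if $K$ exceeds a sufficiently large absolute constant and
$$L\le K^{1/4},\qquad K^{30}\le d\le K^{L/10^4}.$$

**Theorem 3.3 (Main Result).** *There is an absolute constant $c_0>0$ with the following property. For all admissible $(d,K,L)$, there is a transformer environment, with means that vanish outside the top-left $K^3\times K^3$ block, such that for all $M\ge1$ and $T\ge3K$,*
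$$\frac{\mathcal I(M,T)}{MT}\ \ge\ c_0\,\mathcal R(MT).$$
*In particular, $\mathcal L_T=\Theta(\mathcal R(T))$ for all $T\ge3K$.*

The proof is in Appendix B. In this environment, each mean accounts for at most a $d^{-1/6}$ fraction of the expected squared Frobenius norm of its matrix.

We have not optimized the exponents. The last admissibility condition says that $L\ln K\ge10^4\ln d$. When it fails, the $L^2$ term is at most a constant multiple of the $\ln T$ term for all $T\ge d$, so it does not affect the order of $\mathcal R$.

Let
$$T_*=\lceil d^3L^2\ln K\rceil,\qquad\text{so that}\qquad\mathcal R(T_*)=1/d.$$

**Corollary 3.4 (rate-distortion lower bound).** *In the environment of Theorem 3.3, if $\tilde\theta\perp H_{T_*}\mid\theta$ and $\mathbb I(H_{T_*};\theta|\tilde\theta)/T_*\le c_0/(2d)$, then $\mathbb I(\theta;\tilde\theta)\ge\frac{c_0}{2}d^2L^2\ln K$.*

*Proof.* Theorem 3.3, the chain rule and data processing give
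$$c_0T_*/d\le\mathbb I(H_{T_*};\theta)\le\mathbb I(\theta;\tilde\theta)+\mathbb I(H_{T_*};\theta|\tilde\theta).\qquad\blacksquare$$

Any compression with this accuracy must therefore retain order $L\ln K$ nats per weight.

### 3.4 The Construction

The means use the tokens that happen to be in the context as working parts. The last token acts as a *reader*. It picks out two other tokens $j,k$ and an early layer $\ell$. At that layer it splits its attention between itself and $j$, in a proportion that depends on one linear functional of $A_\ell$. This turns one of order $d^2L$ unknown numbers into an angle.

In each later layer, the reader can attend to a fresh group of *anchor* tokens that represent points on a circle. Softmax followed by Clip then multiplies the angle by $n\approx K^{1/100}$. The reader's identity determines when these multiplications begin, so different contexts reveal different digits of the unknown number.

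The random weights perturb every multiplication, and later layers amplify the perturbations, so the final angle is far from its intended value. Its *derivative* is still correct up to a factor $1+o(1)$. This suffices, because we measure the information in each digit conditionally on all coarser digits.

## 4. Meta-Learning from Sequential Data

### 4.1 Sparse Mixture of Transformers

Fix admissible $(d,K,L)$ and draw $N$ independent transformers from the environment of Theorem 3.3. Independently draw mixing weights from $\mathrm{Dirichlet}(R/N,\dots,R/N)$, where $1\le R\le N$. Document $D_m$ receives a label $\iota_m$ drawn from these weights and is generated by the corresponding transformer $\theta_m$. With $H_{M,T}=(D_1,\dots,D_M)$, the estimation error is
$$\mathcal L_{M,T}=\frac{\mathbb I(H_{M,T};\theta_{1:M})}{MT}.$$

**Theorem 4.1 (mixture of transformers lower bound).** *For all $M\ge1$ and $T\ge3K$, if $N\ge2M$, then*
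$$\mathcal L_{M,T}\ge\frac{c_0R\ln(1+M/R)}{2M}\,\mathcal R(T).$$

*Proof.*
$$\begin{aligned}
\mathbb I(H_{M,T};\theta_{1:M})&\overset{(a)}\ge\mathbb I(H_{M,T};\theta_{1:M}|\iota_{1:M})\\
&\overset{(b)}\ge\mathbb E\big[\#\{\iota_1,\dots,\iota_M\}\big]\,\mathcal I(1,T)\\
&\overset{(c)}\ge\sum_{m=0}^{M-1}\frac{R}{2(R+m)}\,\mathcal I(1,T),
\end{aligned}$$
where $(a)$ holds because the data are independent of the labels given $\theta_{1:M}$, and $(b)$ keeps only the first document with each label. For $(c)$, label $m+1$ is new with probability at least $(N-m)(R/N)/(R+m)$. The sum is at least $\frac R2\ln(1+M/R)$, and Theorem 3.3 completes the proof. ∎

For $T\ge T_*$, this is at least $cR\ln(1+M/R)\,d^2L^2\ln K/(MT)$. When $M$ and $T$ are polynomial in $K$, it matches the weight-learning term in the mixture bound of Jeon et al. (2024).

### 4.2 In-context Learning

The in-context estimation error is the optimal excess loss on a new document after pretraining:
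$$\mathcal L^{\rm in}_{M,T}=\frac{\mathbb H(D_{M+1}|H_{M,T})-\mathbb H(D_{M+1}|\theta_{M+1})}{T}.$$

**Theorem 4.2 (in-context learning lower bound).** *For all $M\ge1$ and $3K\le T\le T_*$, if $MT\le c_0RT_*/32$, then*
$$\mathcal L^{\rm in}_{M,T}\ge\frac{c_0}{8d}.$$

*Proof.* Let $a_m=\mathcal I(m+1,T)-\mathcal I(m,T)$. For documents from one transformer, $a_m=\mathbb H(D_{m+1}|D_{1:m})-\mathbb H(D_1|\theta)$. It is nonnegative, and it is nonincreasing by exchangeability.

Let $m_*=\lceil T_*/T\rceil\le2T_*/T$. Theorem 3.3 gives $\mathcal I(m_*,T)\ge c_0T_*/d$, and Lemma A.1 gives $\mathcal I(m,T)\le4mT/d$. If $mT\le c_0T_*/8$, it follows that $m<m_*$ and
$$a_m\ge\frac{\mathcal I(m_*,T)-\mathcal I(m,T)}{m_*}\ge\frac{c_0T}{4d}.$$

Let $M'$ count the pretraining documents with label $\iota_{M+1}$. Conditioning on all labels shows that $T\mathcal L^{\rm in}_{M,T}\ge\mathbb E[a_{M'}]$. We have $\mathbb E[M']=M(1+R/N)/(1+R)\le2M/R$. By Markov's inequality, $M'T\le c_0T_*/8$ with probability at least $1/2$. ∎

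### 4.3 Discussion of Results

Jeon et al. (2024) show that after enough pretraining, a prompt only has to identify a mixture component. Theorem 4.2 gives a necessary amount of pretraining. It is of order $Rd^3L^2\ln K$ tokens, so it can be quadratic in depth although the parameter count is linear in depth.

Theorems 3.2 and 3.3 determine the worst case over embeddings and known means in the admissible range. They do not show that the bound is tight for the exactly centered prior. They show that an improvement for that prior must use its centering, since shifting a vanishing fraction of the means already produces the full bound.

## 5. Conclusion

For attention-only transformers with independent Gaussian weights of known mean, the information-theoretic upper bound has the correct dependence on width, depth, context length and sequence length throughout the admissible range. The lower bound carries over to sparse mixtures and to ICL. Our construction consumes fresh context tokens at each layer, so it needs $K$ to be larger than $L$. We leave open whether quadratic dependence on depth persists at constant context length.

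## A. The Upper Bound

Both appendices use the following fact (Davidson and Szarek, 2001, Theorem II.13). If a $d_1\times d_2$ matrix with $d_1\ge d_2$ has iid $\mathcal N(0,1)$ entries, then for all $t\ge0$ its extreme singular values satisfy
$$\mathbb P\big(s_{\max}>\sqrt{d_1}+\sqrt{d_2}+t\big)\le e^{-t^2/2},\qquad\mathbb P\big(s_{\min}<\sqrt{d_1}-\sqrt{d_2}-t\big)\le e^{-t^2/2}.\tag{1}$$

**Lemma A.1 (bounded logits).** *For all $z,z'$ in the unit ball of $\mathbb R^d$, the entries of $\sigma(z)$ lie in $[e^{-2}/d,e^2/d]$, and*
$$\mathbf d_{\rm KL}(\sigma(z)\|\sigma(z'))\le\frac4d\|z-z'\|^2.$$
*Consequently, $\mathcal I(M,T)\le4MT/d$.*

*Proof.* The first claim holds because every logit lies in $[-1,1]$. The divergence is a Bregman divergence of log-sum-exp, whose Hessian on the ball is at most $\mathrm{diag}(\sigma)\preceq(e^2/d)I$. This gives the second claim. Mutual information is at most the expected divergence from any fixed law. Take the law under which all tokens after the first in each document are uniform, and use $z'=0$. ∎

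Write $|U|$ for the largest column norm of $U$.

**Lemma A.2 (layer Lipschitz bound).** *Let $b=\max\{1,\|V\|,\|A\|/\sqrt d\}$ and $|U|,|U'|\le1$. The outputs of layer $(A,V)$ on $U$ and layer $(A',V')$ on $U'$ differ in $|\cdot|$, both before and after Clip, by at most*
$$3b^2\left(|U-U'|+\|V-V'\|+\|A-A'\|/\sqrt d\right).$$

*Proof.* Each score changes by at most $2b|U-U'|+\|A-A'\|/\sqrt d$. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so each attention average changes by at most $3b|U-U'|+\|A-A'\|/\sqrt d$. Applying the value matrices multiplies this by at most $b$ and adds $\|V-V'\|$. Clip is nonexpansive. ∎

**Proof of Theorem 3.2.** Let $\tilde\theta$ be $\theta$ plus $\epsilon$ times an independent copy of $\theta-\mathbb E\theta$. Let $b_s$ be the constant of Lemma A.2 for layer $s$ of $\theta$. Then
$$\begin{aligned}
\mathbb I(H_T;\theta)&\le\mathbb I(\theta;\tilde\theta)+\mathbb I(H_T;\theta|\tilde\theta)\\
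&\overset{(a)}\le d^2L\ln(1+\epsilon^{-2})+4T\,\mathbb E\max_{\text{contexts}}\|F_\theta-F_{\tilde\theta}\|^2\\
&\overset{(b)}\le d^2L\ln(1+\epsilon^{-2})+CTL^2\epsilon^2\prod_{s=1}^L\mathbb E[9b_s^4]\\
&\overset{(c)}\le d^2L\ln(1+\epsilon^{-2})+TK^{CL}\epsilon^2,
\end{aligned}$$
where $(a)$ compares the posterior predictor given $\tilde\theta$ with the transformer $\tilde\theta$ and uses Lemma A.1. Step $(b)$ uses Lemma A.2, independence and (1), and $(c)$ uses $\mathbb E[b_s^4]\le CK^{48}$. Choose $\epsilon^{-2}=TK^{CL}$ and combine the result with Lemma A.1. ∎

## B. The Lower Bound

Fix admissible $(d,K,L)$. All $O(\cdot)$ constants are absolute, and $o(1)$ tends to zero as $K\to\infty$, uniformly in everything else. We identify $\mathbb C$ with the first two coordinates of $\mathbb R^d$ and write $\mathrm{unit}(h)=h/\|h\|$. Set
$$n=\lfloor K^{1/100}\rfloor,\quad\kappa=n^3,\quad\lambda=K^{11},\quad L_1=\lfloor L/10^4\rfloor,\quad B=\left\lfloor\tfrac L4\log_4n\right\rfloor,\quad\delta=n^{-L/2}.$$
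Admissibility gives $L_1\ge30$ and $B=\Theta(L\ln K)$.

### B.1 An Expanding Circle Map

Let $t_a=2\pi a/n^4$ for $a=1,\dots,n^4$. For $z\in\mathbb C$ and $\chi,\eta\in\mathbb R^{n^4}$, define
$$\beta(z)_a=\kappa\,\mathrm{Re}(ze^{-it_a}),\qquad\Psi(\chi)=\mathrm{unit}\big((e^{\chi_a})_a\big),\qquad\Gamma\eta=\gamma\sum_a\eta_ae^{int_a},$$
where $\gamma=1/(n^2G(1))$ and
$$G(\rho)=\frac{\frac1{2\pi}\int_{-\pi}^\pi e^{\kappa\rho\cos t}\cos(nt)\,dt}{\left(\frac1{2\pi}\int_{-\pi}^\pi e^{2\kappa\rho\cos t}\,dt\right)^{1/2}}.$$

The map $\Psi$ is unchanged when a constant is added to all entries. Its derivative is $D\Psi[\eta]=(I-\Psi\Psi^\top)(\eta\odot\Psi)$, where $\odot$ is the entrywise product. Hence its first and second derivatives, from $\ell_\infty$ to $\ell_2$, are bounded by absolute constants.

**Lemma B.1 (circle map).** *We have $0<\gamma\le1/n$ and $\|\Gamma\|\le n$. The function $G(\rho)/G(1)$ equals $\rho^{-1/4}+o(1)$ in $C^1[1/2,2]$. On the annulus $1/2\le|z|\le2$, the map $\Gamma\circ\Psi\circ\beta$ is within $1/K$ in $C^1$ of*
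$$\rho e^{i\phi}\longmapsto\frac{G(\rho)}{G(1)}e^{in\phi}.$$

*Proof.* Cancel $e^{\kappa\rho}$ from the numerator and denominator of $G$, and substitute $t=x/\sqrt\kappa$. We have $n/\sqrt\kappa\to0$ and $1-\cos t\ge2t^2/\pi^2$. Dominated convergence, applied to the integrals and their $\rho$-derivatives, gives $\kappa^{1/4}G(\rho)\to(\pi\rho)^{-1/4}$ in $C^1[1/2,2]$. In particular, $\|\Gamma\|\le\gamma n^2=1/G(1)\le n$.

For the last claim, write
$$\Gamma\Psi(\beta(z))=\frac1{G(1)}\cdot\frac{n^{-4}\sum_ae^{\beta(z)_a}e^{int_a}}{\big(n^{-4}\sum_ae^{2\beta(z)_a}\big)^{1/2}}.$$
Replacing both averages by integrals gives the stated map. As functions of $t_a$, the summands and their first derivatives in $z$ extend to entire periodic functions bounded by $e^{C\kappa}$ on $|\mathrm{Im}\,t|\le1$. Their $k$th Fourier coefficients are therefore at most $e^{C\kappa-|k|}$.

Each average is the sum of the Fourier coefficients at multiples of $n^4$, so it is within $4e^{C\kappa-n^4}$ of its integral. The integral in the denominator is at least 1 by Jensen's inequality. The total $C^1$ error is thus at most $e^{Cn^3-n^4}\le1/K$. ∎

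### B.2 The Environment

**Types.** Each token $x$ has a type $\tau(x)$. There are four families of types:

- $K$ *left* types $u$;
- $K$ *right* types $v$;
- *anchor* types $(s,a)$, with *level* $L_1<s\le L$ and $1\le a\le n^4$;
- *reader* types $w=(u,v,\ell,b)$, with $2\le\ell\le L_1$ and $0\le b\le B$.

In a family of $f$ types, each type receives $\lfloor d/(8f)\rfloor$ tokens. All remaining tokens have one filler type. The total number $p$ of types is at most $K^3$. Identify the types with the first $p$ basis vectors $e_\tau$, and let $\Pi$ be the projection onto their span.

**Embeddings.** Give each left or right token $x$ its own basis vector $\xi_x$ outside the first $p$, and set
$$\Phi_x=\sqrt{1-\lambda^{-2}}\,e_{\tau(x)}+\lambda^{-1}\xi_x.$$
For all other tokens set $\Phi_x=e_{\tau(x)}$. Let $\Phi$ be the matrix with columns $\Phi_x$. Its range $\mathcal E$ has dimension at most $p+d/4\le d/3$.

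**Gains.** For each $0\le b\le B$, choose $s_b\in\{L_1+1,\dots,L\}$ and $\omega_b\in(0,\pi/4]$ such that
$$\sin2\omega_b>\frac1n,\qquad n^{L+1-s_b}\,\frac{\delta\sin2\omega_b}{2\sqrt2}=4^b.\tag{2}$$
This is possible because $1<2\sqrt2\,4^b/\delta\le n^{L-L_1}$.

**Means.** Let $\bar V_s=\lambda\Pi$ for $s<L$. Let $\bar V_Le_{(L,a)}=\lambda\gamma e^{int_a}$, and let $\bar V_L$ vanish on the other basis vectors.

Let $\bar A_s=\sqrt d\,S_s$, where $S_s$ is $K\Pi$ plus the following off-diagonal entries. For each reader type $w=(u,v,\ell,b)$ and each $a$,
$$S_1[v,w]=K,\qquad S_\ell[u,w]=\sqrt2(K+\ln\tan\omega_b),\qquad S_{s_b}[(s_b,a),w]=10K+\sqrt2\kappa\cos t_a.$$
For each left type $u$ and all $a,a'$,
$$\begin{aligned}
S_s[(s,a),u]&=\kappa\sin t_a&&(s>L_1),\\
S_s[(s,a),(s-1,a')]&=10K+\kappa\gamma\cos(nt_{a'}-t_a)&&(s>L_1+1).
\end{aligned}$$

Since $\tan\omega_b\ge1/(2n)$, negative entries of $S_s$ occur only in rows of level-$s$ anchors. We have $\|S_s\|_F\le11K^4$, $\|\bar V_s\|\le\lambda n$ and $\|\bar V_s\|_F^2\le K^{25}$. This is therefore a transformer environment with the support and Frobenius bounds claimed in Section 3.3.

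### B.3 Reduction to a Cube

Let $Z_s=A_s-\bar A_s$. Call $\theta$ *regular* if the following hold:

1. For all $s$, $\|V_s-\bar V_s\|\le3$, $\|Z_s\|\le3\sqrt d$ and $\|\Pi Z_s\Pi\|\le K^2$.
2. For all $s<L_1$ and $h\in V_{s-1}\cdots V_1\mathcal E$, $\|V_sh\|\ge\|h\|/10$.

Given the earlier layers, the restriction of $\sqrt d(I-\Pi)V_s$ to the subspace in condition 2 is a standard Gaussian matrix with $d-p$ rows and at most $d/3$ columns. By (1) and a union bound, $\theta$ is regular with probability at least $1/2$.

Fix a regular $\theta^0$. Let $Q_0=I$ and $Q_s=\lambda^{-s}V_s\cdots V_1$. For $2\le\ell\le L_1$, condition 2 gives $\|Q_{\ell-1}h\|\ge(10\lambda)^{1-\ell}\|h\|$ on $\mathcal E$. For a left or right token $x$, let $\xi^*_{\ell,x}\in Q_{\ell-1}\mathcal E$ represent the functional $Q_{\ell-1}h\mapsto\lambda\xi_x^\top h$ on that subspace. Then, for all tokens $x'$,
$$(\xi^*_{\ell,x})^\top Q_{\ell-1}\Phi_{x'}=\mathbf 1\{x=x'\},\qquad\|\xi^*_{\ell,x}\|\le(10\lambda)^{L_1}.\tag{3}$$

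Let $\mathcal A$ be the set of triples $\alpha=(\ell,j,k)$ with $2\le\ell\le L_1$, $j$ a left token and $k$ a right token. Then $cd^2L\le|\mathcal A|\le d^2L$. For $y\in[0,1]^{\mathcal A}$, define $\theta^y$ by
$$A^y_\ell=A^0_\ell+\sqrt d\,\delta\sum_{j,k}y_{\ell jk}\,\xi^*_{\ell,j}(\xi^*_{\ell,k})^\top\qquad(2\le\ell\le L_1),$$
leaving all other matrices unchanged. The Frobenius norms of all the added terms sum to at most
$$d^{5/2}L\,\delta\,(10\lambda)^{2L_1}\le\frac1{10d\sqrt L}.\tag{4}$$
Indeed, $\delta\le K^{-40L/10^4}$, while $(10\lambda)^{2L_1}\le K^{24L/10^4}$ and $10d^{7/2}L^{3/2}\le d^4\le K^{4L/10^4}$.

Let $\mathcal I_{\theta^0}$ be the mutual information between a uniform $y$ and $M$ documents of length $T$ generated by $\theta^y$.

**Lemma B.2 (localization).** *For all $M,T$, we have $\mathcal I(M,T)\ge\frac14\inf_{\theta^0\text{ regular}}\mathcal I_{\theta^0}$.*

*Proof.* Fix $y$ and the value matrices. The map $\theta^0\mapsto\theta^y$ then translates the standard Gaussian vector $Z=(Z_s)_s$ by a fixed vector $E$. Regularity gives $\|Z\|_F\le3d\sqrt L$. By (4), the ratio of the Gaussian density at $Z$ to that at $Z+E$ is
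$$\exp\big(\langle Z,E\rangle+\|E\|_F^2/2\big)\le2.$$
Let $\mu_{\theta^0}$ be the law of $\theta^y$ for uniform $y$, and let $P$ be the prior. Integrating gives $\frac12\int_{\rm regular}\mu_{\theta^0}\,dP(\theta^0)\le P$.

Thus $P$ is a mixture that puts weight at least $1/4$ on the laws $\mu_{\theta^0}$. Mutual information is nonnegative and concave in the prior, which proves the claim. ∎

From now on, $\theta^0$ is fixed and regular.

### B.4 Good Contexts

Fix $\alpha=(\ell,j,k)\in\mathcal A$ and $0\le b\le B$. Put $u=\tau(j)$, $v=\tau(k)$ and $w=(u,v,\ell,b)$. Let $\bar\nu$ be $K-3$ times the fraction of the vocabulary in one anchor type. A context of $K$ tokens is *good for* $(\alpha,b)$ if:

1. Its last token has type $w$, and $j$ and $k$ each occur once.
2. The other $K-3$ tokens avoid types $u$ and $v$, and all reader types with first entry $u$ or second entry $v$.
3. The number $\nu_{s,a}$ of occurrences of each anchor type satisfies $|\nu_{s,a}/\bar\nu-1|\le K^{-1/3}$.

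A *hit* is a good context followed by a token in $\{1,2,3\}$.

**Lemma B.3 (frequency of hits).** *Let $q=c/(d^3LB)$ with $c$ sufficiently small. For all fixed weights, all $T\ge3K$ and all $m\ge1$, the number of hits in $M$ documents satisfies*
$$\mathbb E\min\{m,\#\text{hits}\}\ge\tfrac1{48}\min\{m,MTq\}.$$

*Proof.* First suppose that tokens are iid uniform. The types excluded in condition 2 have total mass at most $1/(2K)$, so $K-3$ tokens avoid them with probability at least $1/2$. Since $K^{-2/3}\bar\nu\ge K^{1/3}/(10Ln^4)\ge K^{0.04}/10$, Chernoff's inequality and a union bound show that these tokens violate condition 3 with probability $o(1)$.

There are $(K-1)(K-2)$ placements of $j,k$, each of probability $d^{-2}$. Type $w$ has mass at least $1/(9K^2LB)$. A context is therefore good with probability at least $c/(d^2LB)$.

Now consider the transformer. By Lemma A.1 and Pinsker's inequality, each next-token law is within $\sqrt{8/d}$ of uniform in $\ell_1$. Every type has uniform mass at least $1/(9K^3)$, so its conditional probability is at least $1-K^{-11}$ times that mass. Each of $j,k$ has conditional probability at least $e^{-2}/d$. Sum over the placements of $j,k$ and the types of the other tokens. Given any nonempty past, the next $K+1$ tokens form a hit with probability at least $q$.

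Divide each document, after its first token, into blocks of $2K$ tokens. There are at least $MT/(6K)$ blocks, each containing $K$ windows of length $K+1$. Given a hit, the probability of a later hit in the same block is at most $3e^2K/d\le1/2$. Summing over the location of the last hit shows that each block contains a hit with conditional probability at least $Kq/2$.

Let $Y$ count the blocks that contain a hit. Successive conditioning gives $\mathbb Ee^{-Y/m}\le\exp(-MTq/(24m))$. The claim follows from $\min\{m,Y\}\ge m(1-e^{-Y/m})$. ∎

### B.5 The Network on a Good Context

For a nonnegative vector $\mathbf c$ indexed by tokens, its *profile* is $\bar{\mathbf c}=\sum_x\mathbf c_xe_{\tau(x)}$.

**Lemma B.4 (states and scores).** *Run $\theta^y$ with arbitrary probability vectors as attention weights. For all $s<L$, each state after layer $s$ is a unit vector $h=Q_s\Phi\mathbf c$, where $\mathbf c\ge0$ is supported on the context and $\|h-\bar{\mathbf c}\|\le K^{-10}$. Before the last layer, every argument of Clip has norm greater than 2. Scores satisfy*
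$$h'^\top A^y_sh/\sqrt d=\bar{\mathbf c}'^\top S_s\bar{\mathbf c}+O(K^{-6}).$$

*Proof.* For $1\le s<L$, we have $\|Q_s-\Pi\|\le(1+3/\lambda)^s-1\le6L/\lambda$. Hence $\|Q_s\Phi_x-e_{\tau(x)}\|\le8L/\lambda$, also for $s=0$. For nonnegative $\mathbf c$ supported on the context, $\|\mathbf c\|_1\le\sqrt K\|\bar{\mathbf c}\|$. Therefore
$$\|Q_s\Phi\mathbf c-\bar{\mathbf c}\|\le\tfrac12K^{-10}\|\bar{\mathbf c}\|.$$
In particular, a unit state has $1/2\le\|\bar{\mathbf c}\|\le2$.

An attention average of such states has $\|\mathbf c\|_1\ge1/2$. Its image $\lambda Q_s\Phi\mathbf c$ under $V_s$ has norm at least $\lambda/(4\sqrt K)>2$. Clip thus rescales it to a unit vector, and the first claims follow by induction. The score estimate follows from
$$\|A^y_s\|/\sqrt d\le12K^4,\qquad\|\Pi A^y_s\Pi/\sqrt d-S_s\|\le K^{-12},\tag{5}$$
which hold by regularity and (4). ∎

Fix a context that is good for $(\alpha,b)$, and call its last position *the reader*. At layer $s$, call a position *free* unless it is the reader, holds $j$ or $k$, or holds an anchor of level at least $s$. Define the *masked run* by restricting each softmax as follows.

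| Position | Positions it may attend to at layer $s$ |
|---|---|
| $j$ or $k$ | itself |
| anchor of level at least $s$ | anchors of its own type |
| reader, $s=1$ | itself and $k$ |
| reader, $s=\ell$ | itself and $j$ |
| reader, other $s<s_b$ | itself |
| reader, $s\ge s_b$ | anchors of level $s$ |
| free | free positions, anchors of level $s$, and the reader if $s>s_b$ |

Before layer $s$, the positions in the first two rows have states $\mathrm{unit}(Q_{s-1}\Phi_x)$, which do not depend on $y$. A dot denotes $\partial/\partial y_\alpha$.

**Lemma B.5 (reading one coordinate).** *In the masked run, after any layer $\ell\le s<s_b$, the reader has state $\mathrm{unit}(W(\cos\omega,\sin\omega)^\top)$. The matrix $W$ does not depend on $y$ and is within $O(K^{-6})$ of $[(e_w+e_v)/\sqrt2,\ e_u]$. The angle $\omega$ depends on $y$ only through $y_\alpha$, and*
$$\omega=\omega_b+o(1),\qquad\dot\omega=(1+o(1))\frac{\delta\sin2\omega_b}{2\sqrt2}.$$

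*Proof.* At layer 1, the reader gives score $K+O(K^{-6})$ to both itself and $k$. Until layer $\ell$, its profile is therefore $(e_w+e_v)/\sqrt2+O(K^{-6})$.

Let $\mathbf c$ and $\mathbf c'$ be the coefficient vectors of the reader and of $j$ just before layer $\ell$. Neither depends on $y$. Let $\zeta$ be the score that the reader gives to $j$, minus the score that it gives to itself. Lemma B.4 gives $\zeta=\ln\tan\omega_b+O(K^{-5})$.

The vector $\mathbf c$ is supported on the last token and $k$, and $\mathbf c'$ is supported on $j$. By (3),
$$\zeta(y)=\zeta(0)+\delta\,\mathbf c'_j\mathbf c_k\,y_\alpha,\qquad\mathbf c'_j\mathbf c_k=\frac{1+o(1)}{\sqrt2}.$$
Take $\tan\omega=e^\zeta$ and $W=[Q_s\Phi\mathbf c,\ Q_s\Phi\mathbf c']$. Finally, $d\omega/d\zeta=1/(2\cosh\zeta)=(1+o(1))\sin(2\omega_b)/2$. ∎

**Lemma B.6 (score gaps).** *At every layer and position of the masked run, each excluded position receives a score at least $K/4$ below that of some allowed position.*

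*Proof.* By induction from the table, the profile of a free position before layer $s$ is supported on types that occur in the context, other than $u,v,w$ and anchors of level at least $s$. We compute scores up to $o(K)$, using Lemmas B.4 and B.5.

*Free positions.* Such a profile vanishes on all rows of $S_s$ that contain negative entries, so its self-score is at least $K$. The excluded positions have profiles supported on $u,v,w$ or on anchors of level above $s$. Those rows of $S_s$ have off-diagonal entries only at reader types with first entry $u$ or second entry $v$. The only such type in the context is $w$. Hence every excluded score is 0.

*Anchors of level at least $s$.* They give score $K$ to their own type and 0 to all other positions.

*The positions of $j$ and $k$.* They give score $K$ to themselves, at most $K/\sqrt2$ to the reader, and 0 to the rest.

*The reader, for $s<s_b$.* It gives score $K$ to each allowed position. It gives at most $K/\sqrt2$ to $j$ or $k$ when they are excluded, and 0 to the rest.

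*The reader, for $s\ge s_b$.* It gives score at least $5K$ to anchors of level $s$, and at most $K$ to all other positions.

Since $1-1/\sqrt2>1/4$, the claim follows. ∎

### B.6 Sensitivity of the Output

**Lemma B.7 (amplification).** *For every context that is good for $(\alpha,b)$, there is a function $\phi(y_\alpha)$ with $\dot\phi=(1+o(1))4^b$ such that the true logits $F=F_{\theta^y}$ satisfy, throughout the cube,*
$$\|F-e^{i\phi}\|=o(1),\qquad\|\dot F-4^bie^{i\phi}\|=o(4^b),\qquad\sum_{\alpha'\ne\alpha}\left\|\frac{\partial F}{\partial y_{\alpha'}}\right\|=o(1).$$

*Proof.* We first analyze the masked run. By Lemma B.5, and because layers after $L_1$ do not depend on $y$, its output $\hat F$ depends only on $y_\alpha$. Put $\epsilon=K^{-1/3}$.

*Step 1: the recursion.* Suppose that the reader's state before layer $s\ge s_b$ is $h=\mathrm{unit}(W\eta)$, where $\eta(y_\alpha)$ is a unit vector. Suppose also that $W$ is constant and within $O(K^{-6})$ of a matrix $J=\Pi J$ with orthonormal columns. Since $\dot\eta\perp\eta$,
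$$h=J\eta+O(K^{-6}),\qquad\dot h=J\dot\eta+O(K^{-6}\|\dot\eta\|).$$
By (5), the reader's score for an anchor of type $(s,a)$ is
$$e_{(s,a)}^\top S_sJ\eta+O(K^{-2}),\tag{6}$$
and the derivative of the error term is $O(K^{-2}\|\dot\eta\|)$.

Let $\chi_{s,a}$ be this score plus $\ln(\nu_{s,a}/\bar\nu)$. For $s<L$, the reader's next state is $\mathrm{unit}(W_s\Psi(\chi_s))$, where column $a$ of $W_s$ is $\lambda^{-1}V_s$ times the state of an anchor of type $(s,a)$. The matrix $W_s$ is within $K^{-9}$ of $[e_{(s,a)}]_a$. The supposition holds at layer $s_b$ by Lemma B.5, so it holds at all later layers.

Define $z_{s_b}=e^{i\omega}$ and $z_{s+1}=\Gamma\Psi(\chi_s)$. By the definition of $S_s$, the main term of (6) equals $\beta(z_s)_a$ plus a quantity independent of $a$. That quantity does not affect $\Psi$, so we discard it and write
$$\chi_s=\beta(z_s)+r_s,\qquad\|r_s\|_\infty=O(\epsilon).$$
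The remainders satisfy
$$\|\dot r_{s_b}\|_\infty=O(K^{-2}\dot\omega),\qquad\|\dot r_{s+1}\|_\infty=O\big(K^{-2}(\kappa|\dot z_s|+\|\dot r_s\|_\infty)\big).\tag{7}$$

*Step 2: expansion.* Write $z_s=\rho_se^{i\phi_s}$ with $\phi_s$ continuous. We prove by induction that
$$\tfrac12\le\rho_s\le2,\qquad|\dot\rho_s|/\rho_s\le\dot\phi_s,\qquad\|\dot r_s\|_\infty\le\epsilon\dot\phi_s.\tag{8}$$
These hold at $s=s_b$. Assuming them at $s$, we have $|\dot z_s|\le3\dot\phi_s$. Lemma B.1 and the derivative bounds on $\Psi$ give
$$z_{s+1}=\frac{G(\rho_s)}{G(1)}e^{in\phi_s}+O(n\epsilon),\qquad\frac{\dot z_{s+1}}{z_{s+1}}=\frac{G'(\rho_s)}{G(\rho_s)}\dot\rho_s+in\dot\phi_s+O(n^4\epsilon\,\dot\phi_s).$$
The first identity puts $\rho_{s+1}$ in $[0.8,1.2]$. The real and imaginary parts of the second give
$$|\dot\rho_{s+1}|/\rho_{s+1}\le C\dot\phi_s,\qquad\dot\phi_{s+1}=n\dot\phi_s\big(1+O(n^3\epsilon)\big).$$
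Together with (7), these prove (8) at $s+1$. At $s+1=L+1$, only its first two parts are needed.

Since $Ln^3\epsilon=o(1)$, Lemma B.5 and (2) show that $\phi=\phi_{L+1}$ satisfies
$$\dot\phi=(1+o(1))\,n^{L+1-s_b}\dot\omega=(1+o(1))4^b.$$

*Step 3: the last layer.* Define $W_L$ as in Step 1. It is within $K^{-9}$ of $\Gamma$. The reader's argument of Clip is $\lambda W_L\Psi(\chi_L)/\|\Psi(\chi_L)\|_1$, whose norm is at least $\lambda/(2n^2)>2$. Hence $\hat F=\mathrm{unit}(W_L\Psi(\chi_L))$.

The vector $W_L\Psi(\chi_L)$ is $z_{L+1}+O(K^{-9})$, and its derivative is $\dot z_{L+1}+O(K^{-9}\kappa\dot\phi_L)$. By (8), all three conclusions hold for $\hat F$.

*Step 4: removing the masks.* At the states of the masked run, Lemma B.6 shows that removing a mask changes an attention vector by at most $2Ke^{-K/4}$ in $\ell_1$. Applying Lemma A.2 layer by layer gives
$$\|F-\hat F\|\le K^{CL}e^{-K/4}\le e^{-K/5},$$
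because $L\le K^{1/4}$. The same bound holds before the last Clip. In both runs, therefore, every Clip that affects the output normalizes a vector of norm greater than 1.

Each layer is then a composition of multilinear maps, softmax and such normalizations. Its first and second derivatives, in its input and in any one coordinate of $y$, are at most $K^C$ by (4). By the chain rule, the second derivatives of $F$ and $\hat F$ in any one coordinate are at most $K^{CL}$.

Taylor's theorem gives $\|f'\|\le2t^{-1}\sup\|f\|+t\sup\|f''\|$ for a $C^2$ function on $[0,1]$ and $0<t\le1/2$. Apply this to $F-\hat F$ along each coordinate, with $t=e^{-K/10}$. Every partial derivative of $F-\hat F$ is at most $e^{-K/11}$. Since $|\mathcal A|\le K^L=e^{o(K)}$, the conclusions transfer to $F$. ∎

### B.7 Counting Digits

Let $y$ be uniform on the cube, and let $H$ denote the $M$ documents. Write $y^{(g)}$ for the first $g$ base-4 digits of all coordinates, and $y_{\alpha,g+1}$ for digit $g+1$ of $y_\alpha$.

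**Lemma B.8 (information in one digit).** *There is an absolute integer $g_0\ge0$ such that for all $T\ge3K$, $\alpha\in\mathcal A$, $0\le b\le B$ and $g\ge b+g_0$,*
$$\mathbb I\big(H;y_{\alpha,g+1}\,\big|\,y^{(g)}\big)\ge c\min\{1,\ 16^{b-g}MTq\}.$$

*Proof.* Fix $y^{(g)}$. This restricts $y$ to a cube of side $4^{-g}$, whose center we call $y^0$. Put $\Delta=4^{b-g}$.

*A test for one hit.* For a context that is good for $(\alpha,b)$, let $\pi(y)\in\mathbb R^3$ be the law of the next token given that it lies in $\{1,2,3\}$. This is the softmax of the first three logits. The smooth periodic curve $\pi_*(\phi)=\sigma(\cos\phi,\sin\phi,0)$ has nonvanishing derivative.

Let $\phi^0=\phi(y^0_\alpha)$. Integrating Lemma B.7 along the segment from $y^0$ to $y$ gives
$$\pi(y)-\pi(y^0)=4^b(y_\alpha-y^0_\alpha)\,\pi_*'(\phi^0)+O(\Delta^2)+o(\Delta).$$
For $x\in\{1,2,3\}$, define
$$f(x)=\big\langle\mathrm{unit}(\pi_*'(\phi^0)),\ e_x-\pi(y^0)\big\rangle.$$
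This function depends only on the context and on quantities that we have fixed, and $|f|\le\sqrt2$.

If $y_{\alpha,g+1}=3$, then $4^b(y_\alpha-y^0_\alpha)\in[\Delta/4,\Delta/2]$. For large $g_0$ and $K$, the mean of $f$ under $\pi(y)$ then lies in $[c\Delta,C\Delta]$. If the digit is 0, the mean lies in $[-C\Delta,-c\Delta]$.

*Summing over hits.* Let $\nu=\min\{\Delta^{-2},\#\text{hits}\}$, and let $Y$ be the sum of $f$ over the first $\nu$ hits. Given $y$, subtracting from each summand its mean under $\pi(y)$ leaves a martingale with variance at most $2\mathbb E[\nu|y]$.

Let $P_x$ and $\mathbb E_x$ refer to the law of $H$ given that the digit is $x$. Using $\Delta^2\nu\le1$, we obtain
$$\mathbb E_3Y\ge c\Delta\,\mathbb E_3\nu,\qquad\mathbb E_0Y\le-c\Delta\,\mathbb E_0\nu,\qquad\mathbb E_xY^2\le C\,\mathbb E_x\nu\quad(x=0,3).$$

Write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ and $\bar P=\frac14\sum_xP_x$. The information in the digit is
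$$\begin{aligned}
\frac14\sum_{x=0}^3\mathbf d_{\rm KL}(P_x\|\bar P)&\overset{(a)}\ge\frac18\mathsf h^2(P_0,P_3)\\
&\overset{(b)}\ge\frac{(\mathbb E_3Y-\mathbb E_0Y)^2}{16(\mathbb E_3Y^2+\mathbb E_0Y^2)}\\
&\ge c\Delta^2(\mathbb E_0\nu+\mathbb E_3\nu)\\
&\overset{(c)}\ge c\min\{1,\Delta^2MTq\},
\end{aligned}$$
where $(a)$ uses $\mathbf d_{\rm KL}\ge\mathsf h^2$ and the triangle inequality, $(b)$ is Cauchy–Schwarz, and $(c)$ is Lemma B.3. Average over $y^{(g)}$. ∎

**Proof of Theorem 3.3.** Put $x=MTq$. For every regular $\theta^0$,
$$\begin{aligned}
\mathcal I_{\theta^0}&\overset{(a)}\ge\sum_{g\ge g_0}\sum_{\alpha\in\mathcal A}\mathbb I\big(H;y_{\alpha,g+1}\,\big|\,y^{(g)}\big)\\
&\overset{(b)}\ge cd^2L\Big(B\min\{1,x\}+\sum_{t\ge0}\min\{1,16^{-t}x\}\Big)\\
&\ge cd^2L\big(B\min\{1,x\}+\ln(1+x)\big),
\end{aligned}$$
where $(a)$ uses the chain rule and the independence of the digits, and $(b)$ applies Lemma B.8 with $b=\min\{g-g_0,B\}$.

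If $x\le1$, then $q=c/(d^3LB)$ gives $\mathcal I_{\theta^0}\ge cMT/d$.

If $x>1$, then $\ln(MT)=\ln x+\ln(1/q)\le\ln x+CB$, because $\ln d\le L\ln K$. Since $B\ge cL\ln K$,
$$\mathcal I_{\theta^0}\ge c\big(d^2L^2\ln K+d^2L\ln(MT)\big).$$

In both cases $\mathcal I_{\theta^0}\ge cMT\,\mathcal R(MT)$. Lemma B.2 transfers this bound to the Gaussian prior, and Theorem 3.2 supplies the matching upper bound on $\mathcal L_T$. ∎
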